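\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}

\title{Sharp convergence exponents of the Douglas--Rachford and Davis--Yin
methods over all splittings of a composite operator}
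\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Douglas--Rachford and Davis--Yin methods converge linearly when the composite
operator $\F=\A+\B+\cC$ is metrically subregular and one of $\A,\B$ is Lipschitz
continuous. We ask what happens when both hypotheses are placed on $\F$ and the
splitting is arbitrary. Linear convergence then fails, but a universal rate survives.
If $\F$ is Lipschitz continuous and metrically subregular, every splitting has error
$O(\exp(-ck^{1/5}))$. If $\F$ is also strongly monotone, the error is
$O(\exp(-ck^{1/3}))$. Both exponents are optimal, and the constants $c$ are explicit
and depend neither on the splitting nor on the dimension. For the identity operator,
the slowest splitting of the classical method has error exactly
$\exp(-(1+o(1))(3k)^{1/3})$. The exponent $1/5$ persists when the subdifferential of a
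finite polyhedral function is added to $\F$, and on this class every splitting into
subdifferentials converges linearly.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\X$ be a finite dimensional Euclidean space. We study the inclusion
\begin{equation}\label{incl}
 0\in\F z,\qquad \F=\A+\B+\cC,
\end{equation}
where $\A,\B:\X\rightrightarrows\X$ are maximal monotone, $\cC:\X\to\X$ is
$\vartheta$-cocoercive, and $\F^{-1}(0)\neq\emptyset$. We call such a triple a
\emph{splitting} of $\F$. With $\J_{\gamma\A}=(\I+\gamma\A)^{-1}$, the method of Davis
and Yin \cite{DY} is
\begin{equation}\label{alg}
 z^k=\J_{\gamma\B}x^k,\qquad
 y^k=\J_{\gamma\A}(2z^k-x^k-\gamma\cC z^k),\qquad
 x^{k+1}=x^k+\lambda(y^k-z^k).
\end{equation}
Throughout, $\gamma\in(0,2\vartheta)$ and $\lambda\in(0,\delta)$, where
$\delta=2-\gamma/(2\vartheta)$. For $\cC=0$ we take $\vartheta=\infty$ and $\delta=2$,
and \eqref{alg} is the generalized Douglas--Rachford splitting (DRS) method.

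\medskip

The linear convergence of \eqref{alg} has been obtained in three ways. The first
combines a growth condition with the Lipschitz continuity of $\A$ or $\B$. It goes back
to Lions and Mercier \cite{LM}, and under strong monotonicity it has led to tight
contraction factors; see \cite{Gis,MV,RTBG,BRT}. Shen and Pan \cite{SP} showed that the
growth condition can be weakened to metric subregularity and placed on the sum $\F$,
while the Lipschitz condition stays on a summand. The second way assumes that both
$\A$ and $\B$ are piecewise polyhedral \cite{ACL,PVZ,EPLP}. The third assumes an error
bound for the fixed point map itself \cite{LFP,BNP,PVZ,AZ}. In each case some hypothesis
concerns the splitting and not the problem.

\medskip

The theorem of Shen and Pan suggests moving the remaining hypothesis to the sum as well.
\emph{If $\F$ is Lipschitz continuous and metrically subregular, how slowly can
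\eqref{alg} converge for a splitting of $\F$?} The question has content even for the
equation $z=0$, because two monotone operators whose sum is the identity need not be
Lipschitz continuous. We are not aware of earlier work on it.

\medskip

This paper answers the question. Let $x^*$ and $z^*$ be the limits of $\{x^k\}$ and
$\{z^k\}$, and put
\[
 \tau_k:=\log\frac1{\|x^k-x^*\|}\in(-\infty,+\infty].
\]
Linear convergence means $\liminf\tau_k/k>0$. Let $\F$ be $L$-Lipschitz near $z^*$.
We prove that every splitting satisfies
\[
 \liminf_{k\to\infty}\frac{\tau_k}{k^{1/5}}\ge
 \Big(\frac{5\lambda(\delta-\lambda)}{2\gamma^2\kappa^2L^4}\Big)^{1/5}
 \qquad\text{and}\qquad
 \liminf_{k\to\infty}\frac{\tau_k}{k^{1/3}}\ge
 \Big(\frac{3\lambda\mu}{\gamma L^2}\Big)^{1/3}
\]
when $\F$ is metrically subregular with constant $\kappa$ and when it is $\mu$-strongly
monotone, respectively (Theorems \ref{th-sub} and \ref{th-str}). Neither exponent can be
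improved. For the DRS method the first constant is optimal up to a factor $1.65$
whenever $\kappa L>1$, and the second is attained when $\mu=L$. Moreover, in dimension at
least two, \emph{every} strongly monotone Lipschitz operator has a splitting with
exponent exactly $1/3$ (Theorems \ref{th-low3} and \ref{th-low5}).
Theorem \ref{th-poly} extends the exponent $1/5$ to a class of set-valued $\F$ that
covers $\ell_1$-regularized problems. It also gives linear convergence on this class
as soon as $\A$ or $\B$ is a subdifferential, although neither need be single-valued or
polyhedral.

\section{Preliminaries}\label{sec2}

We write $\mathbb B(u,r)$ for a closed ball. The letter $K$ denotes positive constants
that may change from line to line and do not depend on the iteration index. Put
\[
 \varphi(r):=r\big(1+\log^+(1/r)\big),\qquad \varphi(0):=0 .
\]
The function $\varphi$ is increasing, $\varphi(r)\ge r$, and $\varphi(cr)\le c\varphi(r)$
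for $c\ge1$. As $r\downarrow0$ we have $\varphi(cr)\sim c\varphi(r)$ for $c>0$, and
$\varphi(\varphi(r))\sim r\log^2(1/r)$. We read $r\log^m(1/r)$ as $0$ at $r=0$.

\begin{definition}
The operator $\F$ is metrically subregular at a point $(z^*,0)$ of its graph, with
constant $\kappa>0$, if $\dist(z,\F^{-1}(0))\le\kappa\dist(0,\F z)$ for all $z$ near $z^*$.
\end{definition}

For $x\in\X$, let $z$, $y$ and $x^+$ be produced from $x$ by one step of \eqref{alg}. Put
$d=y-z$, $c=\cC z$ and $\T x=x+d$. By the definition of the resolvents, there are unique
$a\in\A y$ and $b\in\B z$ with
\begin{equation}\label{abc}
 x=z+\gamma b,\qquad d=-\gamma(a+b+c).
\end{equation}
Likewise,
\begin{equation}\label{fix}
 \Fix\T=\{z+\gamma b\ |\ b\in\B z,\ -b-\cC z\in\A z\}\neq\emptyset .
\end{equation}
The following facts are standard \cite{DY,BC}. We include the proof because the identity
in (a) is used several times.

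\begin{lemma}\label{lem-basic}
\begin{description}
\item[(a)] Let $\Delta$ denote the difference of the above quantities at two points of
$\X$. Then
\begin{align}
 \|\Delta x\|^2-\|\Delta x^+\|^2
 &=\lambda(2-\lambda)\|\Delta d\|^2+2\lambda\gamma\big(\ip{\Delta a}{\Delta y}
   +\ip{\Delta b}{\Delta z}+\ip{\Delta c}{\Delta y}\big)\label{energy}\\
 &\ge\lambda(\delta-\lambda)\|\Delta d\|^2.\nonumber
\end{align}
\item[(b)] The sequence $\{x^k\}$ converges to some $x^*\in\Fix\T$, and $\{y^k\}$,
$\{z^k\}$ converge to some $z^*\in\F^{-1}(0)$. Moreover,
$\|x^k-x^*\|\le2\dist(x^k,\Fix\T)$ and
\begin{gather}
 \dist^2(x^{k+1},\Fix\T)\le\dist^2(x^k,\Fix\T)-\lambda(\delta-\lambda)\|d^k\|^2,\label{fejer}\\
 (\delta-\lambda)\|d^{k+1}-d^k\|^2\le\lambda\big(\|d^k\|^2-\|d^{k+1}\|^2\big).\label{dd}
\end{gather}
\end{description}
\end{lemma}

\begin{proof}
By \eqref{abc}, $\Delta x=\Delta y-\Delta d+\gamma\Delta b$, and so
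\[
 \ip{\Delta x}{\Delta d}=-\|\Delta d\|^2-\gamma\ip{\Delta y}{\Delta a+\Delta b+\Delta c}
 +\gamma\ip{\Delta b}{\Delta y-\Delta z}.
\]
Expanding $\|\Delta x+\lambda\Delta d\|^2$ gives \eqref{energy}. The inequality follows
from monotonicity and from
$\ip{\Delta c}{\Delta y}\ge\vartheta\|\Delta c\|^2+\ip{\Delta c}{\Delta d}
\ge-\|\Delta d\|^2/(4\vartheta)$.

Applying (a) to $x^k$ and $x^{k+1}$ gives \eqref{dd}. Applying it to $x^k$ and any
$\bar x\in\Fix\T$ gives \eqref{fejer}, and shows that $\|x^k-\bar x\|$ is nonincreasing
and $d^k\to0$. Since $\T$ is continuous, a cluster point $x^*$ of $\{x^k\}$ lies in
$\Fix\T$, and hence is the limit. Finally,
$\|x^k-x^*\|\le\|x^k-\bar x\|+\|x^*-\bar x\|\le2\|x^k-\bar x\|$.
\end{proof}

The next lemma turns a logarithmic error bound into a rate. Liu and Louren\c{c}o
\cite{LL} developed a general theory of this passage for non-H\"olderian error bounds,
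with rates between sublinear and linear. We need only an elementary case, with its
constant.

\begin{lemma}\label{lem-seq}
Let $m,M>0$, and let $\rho_k,r_k\ge0$ satisfy $\rho_k\to0$,
$\rho_{k+1}^2\le\rho_k^2-r_k^2$ and $\rho_k\le(M+o(1))\,r_k\log^m(1/r_k)$. Then
\[
 \liminf_{k\to\infty}\frac{\log(1/\rho_k)}{k^{1/(2m+1)}}
 \ge\Big(\frac{2m+1}{2M^2}\Big)^{1/(2m+1)}.
\]
\end{lemma}

\begin{proof}
We may assume that all $\rho_k$ are positive. Then $0<r_k\le\rho_k$ for large $k$. Put
$t_k=\log(1/\rho_k)$. Taking logarithms in the last hypothesis gives
$\log(1/r_k)\le(1+o(1))t_k$. Hence
\[
 t_{k+1}-t_k\ge\frac{r_k^2}{2\rho_k^2}\ge\frac{1-o(1)}{2M^2t_k^{2m}} .
\]
By convexity, $t_{k+1}^{2m+1}-t_k^{2m+1}\ge(2m+1)/(2M^2)-o(1)$. Now sum over $k$.
\end{proof}

We also use Hoffman's error bound \cite{Hof}.

\begin{lemma}\label{lem-hof}
For every matrix $H$ there is $K$ such that
$\dist(u,\{v\,|\,Hv\le h\})\le K\|(Hu-h)_+\|$ for all $u$ and for all $h$ for which the
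system $Hv\le h$ is solvable.
\end{lemma}

\section{Convergence rates for arbitrary splittings}\label{sec3}

The first subsection determines how much regularity the summands inherit from $\F$. The
next two treat metrically subregular and strongly monotone operators, and the last one
treats set-valued operators. In the theorems, $z^*$ is the limit given by
Lemma \ref{lem-basic}.

\subsection{Regularity of the summands}

Suppose that $\F$ is single-valued and $L$-Lipschitz on a nonempty bounded open convex
set $\Omega$. Then $\A$ and $\B$ are single-valued on $\Omega$. Since all three summands
are monotone, each $\cG\in\{\A,\B\}$ satisfies
\begin{equation}\label{osl}
 0\le\ip{\cG u-\cG v}{u-v}\le L\|u-v\|^2\qquad\forall u,v\in\Omega .
\end{equation}
For a map with this property and $u\in\Omega$, write $g_u(h)=\cG(u+h)-\cG u$. We have
\[
 \ip{g_u(h)}{e}+\ip{g_u(e)}{h}=\ip{g_u(h)}{h}+\ip{g_u(e)}{e}-\ip{g_u(h)-g_u(e)}{h-e}.
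\]
Thus $g_u$ is skew up to a quadratic error:
\begin{equation}\label{skew}
 |\ip{g_u(h)}{e}+\ip{g_u(e)}{h}|\le2L(\|h\|^2+\|e\|^2)\qquad\forall h,e\in\Omega-u .
\end{equation}

\begin{lemma}\label{lem-reg}
Let $\cG:\Omega\to\X$ satisfy \eqref{osl}. Then the following statements hold.
\begin{description}
\item[(a)] $\|\cG u-\cG v\|\le K\varphi(\|u-v\|)$ for all $u,v\in\Omega$. If $\cG$ is a
gradient, it is $L$-Lipschitz.
\item[(b)] If $\mathbb B(u,\|h\|)\subset\Omega$ and $s\in(0,1]$, then
$\|s^{-1}g_u(sh)-g_u(h)\|\le L\|h\|\big(\log(1/s)+5\big)$.
\item[(c)] Every point of $\Omega$ has a neighborhood on which
$\|\cG u-\cG v\|\le L\varphi(\|u-v\|)+K\|u-v\|$.
\item[(d)] If $0\in\Omega$ and $\cG0=0$, then for each $\varepsilon>0$ there is
$K_\varepsilon$ such that, for $u,v$ near $0$,
\[
 |\ip{\cG v}{v}-\ip{\cG u}{u}|\le\varepsilon\|u\|^2+K_\varepsilon\|v-u\|^2 .
\]
\end{description}
\end{lemma}

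The proof is in the Appendix. Condition \eqref{osl} bounds the strain of the vector field
$\cG$ but not its rotation. The local log-Lipschitz continuity of such fields is
classical; see Reimann \cite{Rei}. Part (b) is an infinitesimal form of the rotation
problem of John \cite{John}, for which Gutlyanski\u{\i} and Martio \cite{GM} showed that
the logarithmic spiral is extremal. We give a direct proof because we need the leading
constant $L$ in every dimension, and because (a) is needed up to the boundary.

\subsection{Metrically subregular operators}

\begin{theorem}\label{th-sub}
Let $\F$ be single-valued and $L$-Lipschitz near $z^*$, and metrically subregular at
$(z^*,0)$ with constant $\kappa$. Then, for every splitting of $\F$,
\begin{description}
\item[(a)] $\dist(x^k,\Fix\T)\le(\gamma\kappa L^2+o(1))\,\|d^k\|\log^2(1/\|d^k\|)$;
\item[(b)] $\displaystyle\liminf_{k\to\infty}\frac{\tau_k}{k^{1/5}}\ge
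 \Big(\frac{5\lambda(\delta-\lambda)}{2\gamma^2\kappa^2L^4}\Big)^{1/5}$.
\end{description}
\end{theorem}

\begin{proof}
(a) Let $k$ be large. By \eqref{abc},
\begin{equation}\label{Fy}
 -\gamma^{-1}d^k+(\B y^k-\B z^k)+(\cC y^k-\cC z^k)\in\F y^k .
\end{equation}
By Lemma \ref{lem-reg}(c), this vector has norm at most $(L+o(1))\varphi(\|d^k\|)$. Let
$\bar z^k$ be a point of $\F^{-1}(0)$ nearest to $z^k$. Then $\bar z^k\to z^*$, and
metric subregularity gives
\[
 \|z^k-\bar z^k\|\le\|d^k\|+\dist(y^k,\F^{-1}(0))\le(\kappa L+o(1))\varphi(\|d^k\|).
\]
By \eqref{fix}, $\bar z^k+\gamma\B\bar z^k\in\Fix\T$. Since $x^k=z^k+\gamma\B z^k$, a
second use of Lemma \ref{lem-reg}(c) yields
\[
 \dist(x^k,\Fix\T)\le(\gamma L+o(1))\varphi(\|z^k-\bar z^k\|)
 \le(\gamma\kappa L^2+o(1))\varphi(\varphi(\|d^k\|)).
\]

\noindent
(b) By (a) and \eqref{fejer}, Lemma \ref{lem-seq} applies with
$\rho_k=\dist(x^k,\Fix\T)$, $r_k=\sqrt{\lambda(\delta-\lambda)}\,\|d^k\|$, $m=2$ and
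$M=\gamma\kappa L^2/\sqrt{\lambda(\delta-\lambda)}$. The claim follows since
$\|x^k-x^*\|\le2\rho_k$.
\end{proof}

\begin{remark}\label{rem1}
The two steps in (a) follow Shen and Pan \cite[Theorems 3.3 and 3.5]{SP}. Each of their
two uses of a Lipschitz summand costs one logarithm here, and Theorem \ref{th-low5}
shows that both losses occur. The proof needs only \eqref{osl} for $\B$, so it also
covers a one-sided Lipschitz $\B$ with an arbitrary maximal monotone $\A$. Note also that
$\|z^k-z^*\|\le\|x^k-x^*\|\le K\varphi(\|z^k-z^*\|)$. Hence, for Lipschitz $\F$, all our
upper and lower estimates of $\tau_k$ hold for $\log(1/\|z^k-z^*\|)$ as well.
\end{remark}

\subsection{Strongly monotone operators}

Under strong monotonicity the inner products in \eqref{energy} improve the exponent. They
involve $\A$ at $y^k$ and $\B$ at $z^k$. To recover the full modulus of $\F$ from them, we
show that $y^k-z^k$ is negligible on average.

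\begin{theorem}\label{th-str}
Let $\F$ be single-valued and $L$-Lipschitz near $z^*$, and suppose that
$\ip{\F z}{z-z^*}\ge\mu\|z-z^*\|^2$ near $z^*$ for some $\mu>0$. Then, for every
splitting of $\F$,
\[
 \liminf_{k\to\infty}\frac{\tau_k}{k^{1/3}}\ge\Big(\frac{3\lambda\mu}{\gamma L^2}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Translate $z^*$ to the origin and subtract from $\A,\B,\cC$ their values there, which sum
to zero. This replaces $x^k$ by $x^k-x^*$. So we may assume that $x^*=z^*=0$ and
$\A0=\B0=\cC0=0$. All indices below are large. Put
\[
 r_k^2=\|z^k\|^2+\|d^k\|^2,\qquad R_n=\sum_{k\ge n}r_k^2,\qquad D_n=\sum_{k\ge n}\|d^k\|^2 .
\]
By \eqref{fejer}, $D_n$ is finite. Fix $\varepsilon\in(0,\lambda\gamma\mu)$.

\medskip\noindent
\emph{Step 1: the decrease of $\|x^k\|$.} By \eqref{energy}, Lemma \ref{lem-reg}(d) and
Young's inequality,
\begin{align*}
 \|x^k\|^2-\|x^{k+1}\|^2
 &\ge2\lambda\gamma\big(\ip{\F y^k}{y^k}+\ip{\B z^k}{z^k}-\ip{\B y^k}{y^k}
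   +\ip{\cC z^k-\cC y^k}{y^k}\big)\\
 &\ge(2\lambda\gamma\mu-\varepsilon)r_k^2-K_\varepsilon\|d^k\|^2 .
\end{align*}
Summing over $k\ge n$ shows that $R_n$ is finite and
\begin{equation}\label{step1}
 (2\lambda\gamma\mu-\varepsilon)R_n\le\|x^n\|^2+K_\varepsilon D_n .
\end{equation}

\noindent
\emph{Step 2: an estimate of $D_n$.} From \eqref{Fy} and $\|\F y^k\|\le L\|y^k\|$ we get
$\|\B y^k-\B z^k\|\le Kr_k$, with no logarithm. Apply \eqref{skew} at $u=0$ to the pairs
$(y^k,z^j)$ and $(z^k,z^j)$ and subtract. This gives
\[
 |\ip{d^k}{\B z^j}+\ip{\B y^k-\B z^k}{z^j}|\le K(r_k^2+r_j^2).
\]
Since $x^j=z^j+\gamma\B z^j$, it follows that
\begin{equation}\label{orth}
 |\ip{d^k}{x^j}|\le K(r_k^2+r_j^2)\qquad\text{for all large }j,k .
\end{equation}
Let $m\ge1$ be an integer. By \eqref{dd}, $\|d^k\|$ is nonincreasing. By \eqref{dd} and
the Cauchy--Schwarz inequality, for $k\le j<k+m$,
\[
 2\ip{d^k}{d^j}\ge\|d^k\|^2-\|d^j-d^k\|^2
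 \ge\|d^k\|^2-\frac{\lambda m}{\delta-\lambda}\big(\|d^k\|^2-\|d^{k+m}\|^2\big).
\]
Sum over these $j$, and use $\lambda\sum_jd^j=x^{k+m}-x^k$ and \eqref{orth}. We obtain
\[
 \|d^k\|^2\le\frac Km(r_k^2+r_{k+m}^2)+Km\big(\|d^k\|^2-\|d^{k+m}\|^2\big),
\]
with $K$ independent of $m$. Summing over $k\ge n$ gives
\begin{equation}\label{step2}
 D_n\le\frac{2K}{m}R_n+Km^2r_n^2 .
\end{equation}

\noindent
\emph{Step 3: the recurrence.} Choose $m\ge2KK_\varepsilon/\varepsilon$. Then
\eqref{step1} and \eqref{step2} give
\[
 (2\lambda\gamma\mu-2\varepsilon)R_n\le\|x^n\|^2+K'_\varepsilon r_n^2 .
\]
By Lemma \ref{lem-reg}(c), $\|x^n\|\le(\gamma L+o(1))\varphi(r_n)$. Since $r_n\to0$ and
$\varepsilon$ is arbitrary,
\[
 R_n\le\Big(\frac{\gamma L^2}{2\lambda\mu}+o(1)\Big)r_n^2\log^2(1/r_n).
\]
As $R_{n+1}=R_n-r_n^2$, Lemma \ref{lem-seq} applies to $\rho_n=\sqrt{R_n}$, with the first
power of the logarithm and $M^2=\gamma L^2/(2\lambda\mu)$. The claim follows because
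$\|x^n\|\le K\varphi(\rho_n)$.
\end{proof}

The contraction factors in \cite{LM,Gis,MV,RTBG} depend on the Lipschitz or cocoercivity
constant of a summand, which need not exist here. Abbaszadehpeivasti and Zamani
\cite[Proposition 2]{AZ} impose a restricted strong monotonicity on the sum, but require
$\B$ to be cocoercive.

\subsection{Set-valued operators}

We now allow $\F$ to jump. Assume that
\begin{equation}\label{poly}
 \F=\F_0+\partial p\quad\text{near }z^*,
\end{equation}
where $\F_0$ is single-valued and Lipschitz, and $p:\X\to\mathbb R$ is a maximum of
finitely many affine functions. No relation is assumed between \eqref{poly} and the
splitting used in \eqref{alg}.

Translate $z^*$ to the origin, and let $q_1,\dots,q_l$ be the vertices of the polytope
$\partial p(0)$. Choose an open ball $U$ centered at $0$ on which \eqref{poly} holds and
$p(z)=p(0)+\max_i\ip{q_i}{z}$. Define
\[
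 I(z)=\operatorname*{argmax}_{1\le i\le l}\ip{q_i}{z},\qquad
 I(z;h)=\operatorname*{argmax}_{i\in I(z)}\ip{q_i}{h},\qquad
 P_i=\{z\ |\ i\in I(z)\}.
\]
Each $P_i$ is a polyhedral cone with nonempty interior. For $z\in U$, the set
$\partial p(z)=\conv\{q_i\,|\,i\in I(z)\}$ is a face of $\partial p(0)$. The next lemma,
proved in the Appendix, shows that every splitting inherits this structure.

\begin{lemma}\label{lem-poly}
Assume \eqref{poly}. Let $\psi(r)=r$ if $\A$ or $\B$ is the subdifferential of a convex
function, and let $\psi=\varphi$ otherwise.
\begin{description}
\item[(a)] There are maps $\A_i:U\cap P_i\to\X$ with
$\|\A_iu-\A_iv\|\le K\psi(\|u-v\|)$ such that
\[
 \operatorname*{argmax}_{a\in\A z}\ip{a}{h}=\conv\{\A_iz\ |\ i\in I(z;h)\}
 \qquad\forall z\in U,\ h\in\X .
\]
In particular, $\A z=\conv\{\A_iz\,|\,i\in I(z)\}$. The same holds for $\B$.
\item[(b)] There is $K$ with the following property. For all $z\in U$, $a\in\A z$,
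$b\in\B z$ and $v\in\F z$, there are $a'\in\A z$ and $b'\in\B z$ with $a'+b'+\cC z=v$ and
\[
 \|a'-a\|+\|b'-b\|\le K\|a+b+\cC z-v\| .
\]
\end{description}
\end{lemma}

\begin{theorem}\label{th-poly}
Let $\F$ satisfy \eqref{poly} and be metrically subregular at $(z^*,0)$. Then the
following statements hold.
\begin{description}
\item[(a)] For every splitting of $\F$, $\liminf_{k\to\infty}\tau_k/k^{1/5}>0$.
\item[(b)] If $\A$ or $\B$ is the subdifferential of a convex function, there is
$\varrho<1$ such that $\dist(x^{k+1},\Fix\T)\le\varrho\dist(x^k,\Fix\T)$ for all large $k$.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{fejer} and Lemma \ref{lem-seq}, both parts follow from
\begin{equation}\label{eb}
 \dist(x^k,\Fix\T)\le K\psi(\psi(\|d^k\|))\qquad\text{for all large }k .
\end{equation}
We drop the index $k$, take $a,b$ from \eqref{abc}, and put $\epsilon=\psi(\|d\|)$, which
we may assume to be positive. By Lemma \ref{lem-poly}(a), a convex combination
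$\sum\alpha_i\A_iu$ over indices in $I(u)\cap I(v)$ lies within $K\psi(\|u-v\|)$ of the
point $\sum\alpha_i\A_iv\in\A v$. We call this \emph{moving} it from $u$ to $v$, and we do
the same for $\B$.

\medskip\noindent
\emph{Step 1: a common point.} The cone $\bigcap_{i\in I(y)\cup I(z)}P_i$ is defined by
inequalities $\ip{q_j-q_i}{\cdot}\le0$, each of which holds at $y$ or at $z$. There are
finitely many such systems. By Lemma \ref{lem-hof}, the cone therefore contains a point
$w$ with $\|w-z\|\le K\|d\|$. Move $a$ and $b$ to $w$. This gives $a_1\in\A w$ and
$b_1\in\B w$ within $K\epsilon$ of $a$ and $b$, and so $\|a_1+b_1+\cC w\|\le K\epsilon$.
By metric subregularity, there is $\bar z\in\F^{-1}(0)$ with $\|w-\bar z\|\le K\epsilon$.

\medskip\noindent
\emph{Step 2: a common face.} The points
\[
 q=a_1+b_1+\cC w-\F_0w\in\partial p(w)\qquad\text{and}\qquad
 \bar q=-\F_0\bar z\in\partial p(\bar z)
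\]
satisfy $\|q-\bar q\|\le K\epsilon$. The polytope $\partial p(0)$ has finitely many faces,
and disjoint faces are a positive distance apart. Hence $\partial p(w)$ and
$\partial p(\bar z)$ intersect for large $k$. By Lemma \ref{lem-hof}, their intersection
contains a point $q'$ with $\|q'-q\|\le K\epsilon$. By Lemma \ref{lem-poly}(b), there are
$a_2\in\A w$ and $b_2\in\B w$ within $K\epsilon$ of $a_1$ and $b_1$ such that
$a_2+b_2+\cC w=\F_0w+q'$.

Put $h=\bar z-w$. The function $\ip{\cdot}{w}$ is constant on $\partial p(w)$, so the
maximizers of $\ip{\cdot}{h}$ on $\partial p(w)$ are exactly the points of
$\partial p(w)\cap\partial p(\bar z)$. This has two consequences. First,
$I(w;h)\subset I(w)\cap I(\bar z)$. Second, $a_2+b_2$ maximizes $\ip{\cdot}{h}$ on
$\A w+\B w$, so $a_2$ and $b_2$ maximize it on $\A w$ and $\B w$, respectively. By
Lemma \ref{lem-poly}(a), we can therefore move $a_2$ and $b_2$ from $w$ to $\bar z$.

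\medskip\noindent
\emph{Step 3: a fixed point.} We have obtained $a_3\in\A\bar z$ and $b_3\in\B\bar z$
within $K\psi(\epsilon)$ of $a$ and $b$. Thus
$\|a_3+b_3+\cC\bar z\|\le K\psi(\epsilon)$. Lemma \ref{lem-poly}(b) at $\bar z$, with
$v=0$, gives $b_4\in\B\bar z$ such that $-b_4-\cC\bar z\in\A\bar z$ and
$\|b_4-b\|\le K\psi(\epsilon)$. By \eqref{fix}, $\bar z+\gamma b_4\in\Fix\T$. This point
lies within $K\psi(\epsilon)$ of $x=z+\gamma b$, which proves \eqref{eb}.
\end{proof}

Part (b) applies to a convex objective that is the sum of a function with Lipschitz
gradient and a finite polyhedral function, and whose subdifferential is metrically
subregular. It gives linear convergence for every splitting of that subdifferential
into subdifferentials. The results of \cite{SP}, and the recent passage from primal to
primal-dual error bounds in \cite{LiLi}, need a single-valued summand. The polyhedral
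results of \cite{ACL,PVZ,EPLP} need both graphs to be finite unions of polyhedra. On the
other hand, those results allow constraints, and Subsection \ref{sec43} shows that
\eqref{poly} cannot.

\section{Examples and sharpness}\label{sec4}

In this section $\cC=0$, $\gamma>0$ and $\lambda\in(0,2)$. In the first two subsections
the operators do not depend on $\gamma$ and $\lambda$, so no choice of these parameters
restores linear convergence. They are single-valued and satisfy $\A0=\B0=0$,
$\Fix\T=\{0\}$ and $\ip{\A u}{u}=\ip{\B u}{u}=\frac12\ip{\F u}{u}$. Since resolvents and
reflected resolvents are nonexpansive, $\|y\|,\|z\|\le\|x\|$. Moreover, \eqref{energy}
becomes
\begin{equation}\label{diss}
 \|x\|^2-\|x^+\|^2=\lambda(2-\lambda)\|d\|^2+\lambda\gamma\big(\ip{\F y}{y}+\ip{\F z}{z}\big).
\end{equation}
We write $\tau=\log(1/\|x\|)$ and $\tau^+=\log(1/\|x^+\|)$. These operators are continuous
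on $\X$ and locally Lipschitz off the origin. Their monotonicity and Lipschitz bounds can
therefore be checked on the derivative almost everywhere, by integrating along almost
every segment.

\subsection{The exponent $1/3$}

Let $\dim\X\ge2$, and let $\F:\X\to\X$ be any $\mu$-strongly monotone and $L$-Lipschitz
operator. Translate its zero to the origin. Let $V\ne\{0\}$ be a subspace of even
dimension. Let $\R$ be a skew-adjoint linear map that is an isometry of $V$ and vanishes on
$V^\perp$. Define the spiral field $\N z=\mu\log^+(1/\|z\|)\,\R z$, with $\N0=0$, and put
\begin{equation}\label{spiral}
 \A=\tfrac12\F+\N,\qquad\B=\tfrac12\F-\N .
\end{equation}

\begin{theorem}\label{th-low3}
The operators \eqref{spiral} form a splitting of $\F$. For every sufficiently small
$x^0\in V\setminus\{0\}$, the following statements hold.
\begin{description}
\item[(a)] If $V=\X$, then
$\limsup_{k\to\infty}\tau_k/k^{1/3}\le\big(3\lambda L/(\gamma\mu^2)\big)^{1/3}$.
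In particular, for $\F=\mu\I$,
\[
 \|x^k\|=\exp\Big(-(1+o(1))\Big(\frac{3\lambda k}{\gamma\mu}\Big)^{1/3}\Big).
\]
\item[(b)] For any $V$, $\limsup_{k\to\infty}\tau_k/k^{1/3}<\infty$.
\end{description}
\end{theorem}

\begin{proof}
For $0<\|z\|<1$ we have $\ip{D\N(z)h}{h}=-\mu\ip{z}{h}\ip{\R z}{h}/\|z\|^2$. Since
$z\perp\R z$ and $\|\R z\|\le\|z\|$, this has absolute value at most $\mu\|h\|^2/2$. Hence
$\A$ and $\B$ are monotone. Being continuous, they are maximal monotone.

\medskip\noindent
(a) Let $x\to0$. On the ball $\mathbb B(0,\|x\|)$, the map $u\mapsto\log(1/\|u\|)u$ is
strongly monotone with modulus $\tau-1$. Hence $\|\N y-\N z\|\ge\mu(\tau-1)\|d\|$. On the
other hand, \eqref{abc} gives
\[
 \|\N y-\N z\|=\|\gamma^{-1}d+\tfrac12(\F y+\F z)\|\le(\gamma^{-1}+L/2)\|d\|+L\|z\| .
\]
Thus $\|d\|=o(\|z\|)$. From $x=z+\frac\gamma2\F z-\gamma\N z$ we get
$\|x\|\sim\gamma\mu\|z\|\log(1/\|z\|)$, that is, $\|z\|\sim\|x\|/(\gamma\mu\tau)$. By
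\eqref{diss}, $0\le\|x\|^2-\|x^+\|^2\le(2\lambda\gamma L+o(1))\|z\|^2$. So $x^+\neq0$ and
\[
 0\le\tau^+-\tau\le(1+o(1))\frac{\lambda L}{\gamma\mu^2\tau^2}.
\]
Therefore $\tau_{k+1}^3-\tau_k^3\le3\lambda L/(\gamma\mu^2)+o(1)$, which gives the bound.
For $\mu=L$ it matches Theorem \ref{th-str}.

\medskip\noindent
(b) The resolvent equations show that $\N z$ and $\N y$ are $O(\|x\|)$. Hence the
components of $z$ and $y$ in $V$ are $O(\|x\|/\tau)$. Let the subscript $\perp$ denote the
component in $V^\perp$, and let $\J$ be the resolvent on $V^\perp$ of
$u\mapsto\frac\gamma2(\F u)_\perp$. Projecting the resolvent equations gives
\[
 z_\perp=\J x_\perp+O(\|x\|/\tau),\qquad y_\perp=\J(2\J x_\perp-x_\perp)+O(\|x\|/\tau).
\]
The reflected resolvent $2\J-\I$ of a strongly monotone Lipschitz operator is a strict
contraction \cite{LM}. So is $(1-\frac\lambda2)\I+\frac\lambda2(2\J-\I)^2$, and this map
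fixes $0$. Hence there are $\varrho<1$ and $K_0>0$ such that, for small $x$,
\[
 \|x^+_\perp\|\le\varrho\|x_\perp\|+K_0\|x\|/\tau .
\]
Put $M=2K_0/(1-\varrho)$, and suppose that $\|x_\perp\|\le M\|x\|/\tau$, as is the case for
$x^0$. Then $y$ and $z$ are $O(\|x\|/\tau)$, and \eqref{diss} gives
$0\le\tau^+-\tau\le K/\tau^2$. For small $x$ it follows that
\[
 \|x^+_\perp\|\le\frac{1+\varrho}2\,M\,\frac{\|x\|}{\tau}\le M\,\frac{\|x^+\|}{\tau^+}.
\]
By induction, $\tau_{k+1}-\tau_k\le K/\tau_k^2$ for all $k$. Hence $\tau_k^3=O(k)$.
\end{proof}

In these examples $\I-\T$ is not metrically subregular at $(0,0)$, since otherwise
\eqref{fejer} would give linear convergence. So the hypothesis of
\cite{LFP,BNP,PVZ,AZ} can fail even when $\F$ is the identity.

\subsection{The exponent $1/5$}

Here we alternate between two kinds of annuli. On the first kind $\F$ is strongly
monotone, which lets $\A$ and $\B$ build up large opposite rotations. On the second kind
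$\F$ is almost skew, so the last term of \eqref{diss} is negligible and the iteration is
slow.

\begin{theorem}\label{th-low5}
Let $\kappa,L>0$ with $\kappa L>1$. There are maximal monotone operators $\A,\B$ on
$\mathbb R^2$ with the following properties.
\begin{description}
\item[(a)] $\F=\A+\B$ is $L$-Lipschitz, $\F0=0$, and $\|z\|\le\kappa\|\F z\|$ for all $z$.
\item[(b)] For all $\gamma,\lambda$ and every sufficiently small $x^0\ne0$,
\[
 \limsup_{k\to\infty}\frac{\tau_k}{k^{1/5}}\le
 1.65\,\Big(\frac{5\lambda(2-\lambda)}{2\gamma^2\kappa^2L^4}\Big)^{1/5}.
\]
\end{description}
\end{theorem}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. Since $3125/256<1.65^5$, we can choose
$\ell\in(1/\kappa,L)$ with $\frac{3125}{256}(L/\ell)^4\le1.65^5$. Put
$\nu=\ell-1/\kappa$ and
\[
 \Gamma(s)=s+i\max\big\{\sqrt{\ell^2-s^2}-\nu,\,0\big\},\qquad0\le s\le\ell .
\]
The path $\Gamma$ is Lipschitz with some constant $\Lambda$, and $\Gamma(0)=i/\kappa$. It
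satisfies $1/\kappa\le|\Gamma|\le\ell$, where the lower bound follows from
$|\Gamma+i\nu|\ge\ell$. Choose $\eta>0$ with $\Lambda\eta\le\min\{1,L/\ell-1\}$, and let
\[
 E=\bigcup_{j\ge1}\big[j^2,\ j^2+\tfrac85j\big],\qquad
 \omega(t)=\ell\operatorname{meas}\big(E\cap(-\infty,t]\big).
\]
Define $\sigma(t)=\ell$ for $t\le1$, and
\[
 \sigma(t)=\ell\max\big\{e^{-\eta\dist(t,E)},\,j^{-5}\big\}
 \qquad\text{for }j^2\le t\le(j+1)^2 .
\]
Then $\sigma$ is Lipschitz, $\sigma=\ell$ on $E$, and $|\sigma'|\le\eta\sigma$ almost
everywhere. With $f=\Gamma\circ\sigma$ and $t=\log(1/|z|)$, set $\A0=\B0=0$ and
\[
 \A z=\big(\tfrac12f(t)+i\omega(t)\big)z,\qquad
 \B z=\big(\tfrac12f(t)-i\omega(t)\big)z .
\]

\noindent
(a) The derivative of a map $z\mapsto g(t)z$ in the direction $h$ is
$gh-g'z\ip{z}{h}/|z|^2$. Since $|\ip{z}{h}\ip{iz}{h}|\le\frac12|z|^2|h|^2$, both
$\ip{D\A(z)h}{h}$ and $\ip{D\B(z)h}{h}$ are at least
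$\frac12(\sigma-|f'|-\omega')|h|^2$. Almost everywhere on $E$ we have $f'=0$ and
$\omega'=\sigma$. Almost everywhere off $E$ we have $\omega'=0$ and
$|f'|\le\Lambda\eta\sigma\le\sigma$. Hence $\A$ and $\B$ are monotone, and they are maximal
by continuity. Their sum is $\F z=f(t)z$. It satisfies $|\F z|\ge|z|/\kappa$, and its
derivative has norm at most $|f|+|f'|\le(1+\Lambda\eta)\ell\le L$.

\medskip\noindent
(b) Since $f$ is bounded and $\omega(t)\to\infty$, the resolvent equations give
$|y|+|z|=o(|x|)$ as $x\to0$. Hence, for small $x^0\neq0$, all $\tau_k$ are finite,
$\tau_k\uparrow\infty$, and $\tau_{k+1}-\tau_k\to0$.

Consider the gap $(j^2+\frac85j,(j+1)^2)$ of $E$ for large $j$. On it $\omega$ equals
$\omega_j=\frac45\ell j(j+1)$. At distance at least $5\eta^{-1}\log j$ from its ends, $f$
equals $f_j=\Gamma(\ell j^{-5})$. Let $W_j$ be the set of points of the gap at distance
at least $(5\eta^{-1}+3)\log j$ from its ends. This is an interval of length
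$(\frac25+o(1))j$.

Suppose that $\tau\in W_j$, and put $\alpha=\frac12f_j+i\omega_j$ and
$\beta=\frac12f_j-i\omega_j$. We claim that
\[
 z=\frac{x}{1+\gamma\beta},\qquad y=\frac{1-\gamma\beta}{1+\gamma\alpha}\,z,\qquad
 d=-\frac{\gamma f_j}{1+\gamma\alpha}\,z .
\]
Indeed, for these $z$ and $y$, both $\log(1/|z|)$ and $\log(1/|y|)$ equal
$\tau+2\log j+O(1)$. Therefore $\B z=\beta z$ and $\A y=\alpha y$, and the resolvent
equations hold. Since $f_j\to i/\kappa$ and $\operatorname{Re}f_j=\ell j^{-5}$, we get
\[
 |d|\sim\frac{|x|}{\gamma\kappa\omega_j^2},\qquad
 \ip{\F y}{y}+\ip{\F z}{z}=O(j^{-9}|x|^2)=o(|d|^2).
\]
By \eqref{diss}, $\tau^+-\tau\sim\lambda(2-\lambda)/(2\gamma^2\kappa^2\omega_j^4)$ as
$j\to\infty$, uniformly for $\tau\in W_j$.

If $n^2\le\tau_k<(n+1)^2$, the iteration has crossed $W_j$ for all $j_0\le j<n$, where
$j_0$ is fixed. Counting only the steps made in these intervals, we find
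\[
 k\ge(1-o(1))\sum_{j<n}\frac{2j}5\cdot\frac{2\gamma^2\kappa^2\omega_j^4}{\lambda(2-\lambda)}
 =(1-o(1))\,\frac{256}{3125}\cdot\frac{2\gamma^2\kappa^2\ell^4}{5\lambda(2-\lambda)}\,n^{10}.
\]
Since $\tau_k^5\sim n^{10}$, the claim follows from the choice of $\ell$.
\end{proof}

\subsection{The limits of the hypotheses}\label{sec43}

Two examples on $\mathbb R$, with $\gamma=\lambda=1$, show that natural relaxations of
\eqref{poly} allow polynomial rates. In both, $\F$ is strongly monotone, $\A$ and $\B$ are
subdifferentials, and $\Fix\T=\{0\}$.

First, H\"older continuity cannot replace Lipschitz continuity. Let
$\A z=\B z=z+\operatorname{sign}(z)|z|^\alpha$ with $0<\alpha<1$. For small $x>0$ we have
$z\sim x^{1/\alpha}$ and $y\sim-x^{1/\alpha}$. Hence $x^+=x-(2+o(1))x^{1/\alpha}$, and $x^k$
has exact order $k^{-\alpha/(1-\alpha)}$.

Second, the function $p$ cannot be allowed to take the value $+\infty$. Let
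$\A z=z+1+N_{[0,\infty)}(z)$, where $N$ denotes the normal cone, and let
$\B z=-\sqrt{\max\{-z,0\}}$. Then $\F=\A$ is polyhedral. For small $x<0$ we have
$z\sim-x^2$ and $y=0$. Hence $x^+=x+(1+o(1))x^2$ and $|x^k|\sim1/k$. The reason is that
$\F$ carries no information about $\B$ outside the domain of $\F$.

\section{Conclusion}

For a Lipschitz composite operator, linear convergence of the Douglas--Rachford and
Davis--Yin methods depends on the splitting, but a stretched exponential rate is
guaranteed by the operator alone. The optimal exponent is $1/5$ under metric
subregularity and $1/3$ under strong monotonicity. The loss comes from rotations that
cancel in the sum, and it disappears when $\A$ or $\B$ is a subdifferential. We have found
the optimal constant in front of $k^{1/3}$ only for $\mu=L$. The constant in front of
$k^{1/5}$ is determined only up to a factor $1.65$.

\section*{Appendix}

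\begin{proof}[Proof of Lemma \ref{lem-reg}]
(a) Fix a ball $W=\mathbb B(w_0,\rho)\subset\Omega$, and let $D$ be the diameter of
$\Omega$. A monotone operator is locally bounded on the interior of its domain
\cite[Chapter 21]{BC}, so $\cG$ is bounded on $W$. By \eqref{osl},
$|\ip{\cG u}{u-w}|\le K$ for $u\in\Omega$ and $w\in W$. Hence
$|\ip{\cG u}{w-w_0}|\le2K$, and $\cG$ is bounded on $\Omega$.

Let $u\in\Omega$, $w,w'\in W$ and $s\in(0,1]$. Put $h=s(w-u)$ and $e=s(w'-u)$. Applying
\eqref{skew} to $(h,e)$ and to $(h/2,e)$ gives
\[
 |\ip{g_u(h)-2g_u(h/2)}{e}|\le9Ls^2D^2 .
\]
As $w'$ varies, $e$ fills a ball of radius $s\rho$. Hence
$\|g_u(h)-2g_u(h/2)\|\le9LsD^2/\rho$. Thus $s^{-1}g_u(s(w-u))$ is bounded for $s=1$ and
changes by at most $9LD^2/\rho$ when $s$ is halved. It follows that
\begin{equation}\label{dyadic}
 \|\cG(u+s(w-u))-\cG u\|\le K\varphi(s)\qquad
 \forall u\in\Omega,\ w\in W,\ s\in\{1,\tfrac12,\tfrac14,\dots\}.
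\end{equation}
Now let $r=\|u-v\|>0$. If $r>\rho$, the claim follows from boundedness. Otherwise choose a
dyadic $s\le1$ with $r/\rho\le s<2r/\rho$. The point $w=w_0+(1-s)(u-v)/s$ lies in $W$, and
$u+s(w_0-u)=v+s(w-v)$. Two applications of \eqref{dyadic} give the claim.

If $\cG$ is a gradient, its mollifications have symmetric Jacobians with eigenvalues in
$[0,L]$. Hence $\cG$ is $L$-Lipschitz.

\medskip\noindent
(b) In dimension one this is immediate from \eqref{osl}. Otherwise, let
$\xi=s^{-1}g_u(sh)-g_u(h)$, and let $P$ be the orthogonal projection onto a
two-dimensional subspace containing $h$ and $\xi$. On this plane put
$g(\zeta)=Pg_u(\zeta)-\frac L2\zeta$. Then $\xi=s^{-1}g(sh)-g(h)$. The map $g$ is continuous
by (a), vanishes at $0$, and satisfies
\[
 |\ip{g(\zeta)-g(\zeta')}{\zeta-\zeta'}|\le\tfrac L2\|\zeta-\zeta'\|^2
\]
on a disc of radius larger than $\|h\|$. These properties are kept when we mollify $g$ and
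subtract the value at $0$. So we may assume that $g$ is smooth. The symmetric part $S$ of
its Jacobian then has norm at most $L/2$.

In polar coordinates write $g=r(\alpha e_r+\beta e_\theta)$. Then $|\alpha|\le L/2$, and
\[
 \ip{Se_\theta}{e_\theta}=\alpha+\partial_\theta\beta,\qquad
 2\ip{Se_r}{e_\theta}=r\,\partial_r\beta+\partial_\theta\alpha .
\]
Let $\bar\beta(r)$ be the mean of $\beta(r,\cdot)$. The first identity gives
$|\partial_\theta\beta|\le L$, and hence $|\beta-\bar\beta|\le\pi L/2$. Averaging the second
over $\theta$ gives $|r\bar\beta'(r)|\le L$. Between the points $sh$ and $h$, therefore,
$\alpha$ changes by at most $L$, and $\beta$ changes by at most $L\log(1/s)+\pi L$. Since
$1+\pi<5$, this proves (b).

\medskip\noindent
(c) Let $\mathbb B(u_0,2R)\subset\Omega$, and let $u\ne v$ lie in $\mathbb B(u_0,R/2)$.
Apply (b) with $s=\|v-u\|/R$ and $h=(v-u)/s$, and use the boundedness of $\cG$.

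\medskip\noindent
(d) Put $h=-u$ and $e=v-u$. Then $g_u(h)=-\cG u$, and
\[
 \ip{\cG v}{v}-\ip{\cG u}{u}=\ip{g_u(e)}{e}-\ip{g_u(e)}{h}-\ip{g_u(h)}{e}.
\]
The first term on the right lies in $[0,L\|e\|^2]$. By \eqref{skew} for the pair $(sh,e)$
and by (b),
\[
 |\ip{g_u(e)}{h}+\ip{g_u(h)}{e}|\le2Ls\|h\|^2+2Ls^{-1}\|e\|^2
 +L\big(\log(1/s)+5\big)\|h\|\|e\| .
\]
Choose $s\in(0,1]$ with $2Ls\le\varepsilon/2$, and apply Young's inequality to the last
term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-poly}]
(a) On $\Omega_i=U\cap\operatorname{int}P_i$ the operator $\F=\F_0+q_i$ is single-valued
and Lipschitz. So $\A$ and $\B$ satisfy \eqref{osl} there. By Lemma \ref{lem-reg}(a), their
restrictions extend to maps $\A_i,\B_i$ on $U\cap P_i$ with modulus of continuity
$K\varphi$. If one of them is a subdifferential, it is a gradient on $\Omega_i$ and hence
Lipschitz there. The other is then Lipschitz too, since $\A+\B=\F_0+q_i-\cC$ on $\Omega_i$.
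Since the graph of $\A$ is closed, $\A_iz\in\A z$ for $i\in I(z)$.

Fix $z\in U$. For $i\in I(z)$ let $T_i(z)=\{h\,|\,i\in I(z;h)\}$. These polyhedral cones
cover $\X$, and each has nonempty interior because it contains $P_i$. If $h$ is interior to
$T_i(z)$, then $z+sh\in\Omega_i$ for small $s>0$. Monotonicity gives
$\ip{a}{h}\le\ip{\A_i(z+sh)}{h}$ for all $a\in\A z$. Let $s\downarrow0$ and then pass to the
closure in $h$. We find that the support function $\chi$ of the closed convex set $\A z$
satisfies
\begin{equation}\label{supp}
 \chi(h)=\ip{\A_iz}{h}\qquad\forall h\in T_i(z).
\end{equation}
Given $h$, the cones $T_i(z)$ with $i\in I(z;h)$ cover a neighborhood of $h$. On that
neighborhood $\chi=\max_{i\in I(z;h)}\ip{\A_iz}{\cdot}$, and all these linear functions are
active at $h$. Hence
\[
 \operatorname*{argmax}_{a\in\A z}\ip{a}{h}=\partial\chi(h)=\conv\{\A_iz\ |\ i\in I(z;h)\}.
\]
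The proof for $\B$ is the same.

\medskip\noindent
(b) The cone $T_i(z)$ depends only on $i$ and $I(z)$. So there is a finite set $\Xi$,
independent of $z$, that contains generators of all these cones. By \eqref{supp},
\[
 \A z=\{a'\ |\ \ip{a'}{h}\le\chi(h)\ \ \forall h\in\Xi\},
\]
and $\B z$ has a description of the same form. Thus the conditions $a'\in\A z$,
$b'\in\B z$ and $a'+b'=v-\cC z$ form a system of linear inequalities whose matrix does not
depend on $z$ or $v$. The system is solvable because $v\in\F z$. The pair $(a,b)$ can
violate only the last condition, so Lemma \ref{lem-hof} gives the claim.
\end{proof}

\end{document}
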